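\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\subM}{\widetilde{M}}
\newcommand{\hg}{\hat g}
\newcommand{\spry}{\textsc{Spry}\xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Summing First: A Short Proof of a Corrected\\ Convergence Theorem for \textsc{Spry}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\spry (Panchal et al., 2024) is a federated learning algorithm in which clients compute forward gradients on blocks of weights and an adaptive server combines them. Its main theorem bounds the squared gradient norm after $R$ rounds by a $1/R$ term plus a heterogeneity term. We show that this theorem is false as printed, whatever the learning rates, and give a short proof of a corrected theorem under the same three assumptions. The proof compares the server update with a plain stochastic gradient step and sums over rounds before taking expectations. The Cauchy--Schwarz inequality then accounts for the entire effect of adaptivity. The corrected bound keeps the $1/R$ rate for homogeneous full-batch clients, depends on the block size in place of the full dimension, and has a second term that vanishes with the learning rate. Three examples show that the first term, the second term, and the learning rate condition of the printed theorem each have to change.
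\end{abstract}

\section{Introduction}

In federated learning (FL), the devices that hold the data often lack the memory for backpropagation. \spry~\cite{spry} therefore asks each client only for directional derivatives along Gaussian perturbations of one block of weights. The server assembles a gradient estimate from them and takes an adaptive step. The main guarantee, Theorem~4.2 of~\cite{spry}, asserts convergence at rate $1/R$ up to a term that measures heterogeneity.

Two things make such a guarantee awkward to prove. The denominator of an adaptive step is correlated with its numerator, and Gaussian forward gradients are unbounded even when the loss has bounded gradients. There are two standard ways to remove the correlation: substitute the previous round's denominator~\cite{yogi,afo,spry}, or substitute one built from a conditional expectation~\cite{ward,defossez}. Both leave a substitution error to estimate and a random denominator to remove afterwards. The short versions of these arguments remove it with an almost sure bound on the gradient estimates, which \spry does not have.

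In this paper, we substitute a constant. The resulting error is controlled by a moving average of squared gradient estimates, and the sum of a moving average is at most the sum of its inputs. Along every trajectory, this gives
\begin{equation}\label{eq:key}
\sum_{r<R}\langle \nabla f(w_r),\hg_r\rangle\;\le\;\frac{f(w_0)-f(w_R)}{\gamma}+\theta\sum_{r<R}\|\hg_r\|^2,
\end{equation}
where $\hg_r$ is the estimate in round $r$ and $\gamma,\theta$ are explicit constants. This is the familiar inequality for stochastic gradient descent (SGD) with a larger $\theta$, so two moments of $\hg_r$ finish the proof.

We do not prove the inequality of~\cite{spry} verbatim, because it fails already for a linear function of one variable. Our results are as follows:
\begin{enumerate}
\item A corrected convergence theorem with explicit constants and no additional assumption on the losses (Theorem~\ref{thm:conv}). Its whole proof is Appendices~\ref{adx:moments} and~\ref{adx:rate}, and uses no result from~\cite{spry} or from the literature on adaptive methods.
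\item A regime in which the printed bound holds once a missing factor is restored to its first term (Corollary~\ref{cor:printed}).
\item A counterexample for each of the three parts of the statement that we change (Section~\ref{sec:examples}).
\end{enumerate}

\section{Forward Gradients}

This section recalls the one Gaussian computation that we need. Earlier work is discussed in Appendix~\ref{adx:related}.

Let $x\in\bR^n$ be a gradient and let $v\sim\mathcal N(0,I_n)$. Forward-mode automatic differentiation returns $\langle x,v\rangle$, and $\langle x,v\rangle v$ is called the \emph{forward gradient}~\cite{baydin}. Rotating $x$ onto the first axis gives $\bE\|\langle x,v\rangle v\|^2=\|x\|^2\,\bE[v_1^2\|v\|^2]=(n+2)\|x\|^2$. Since $\bE vv^T=I_n$,
\begin{equation}\label{eq:gauss}
\bE[\langle x,v\rangle v]=x,\qquad \bE\|\langle x,v\rangle v-x\|^2=(n+1)\|x\|^2 .
\end{equation}

\section{\spry: The Algorithm and Its Published Bound}\label{sec:alg}

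There are $N$ clients. Client $m$ has objective $F_m(w)=\bE_{z\sim\cD_m}f_m(w;z)$ on $\bR^d$, and $f=\frac1N\sum_mF_m$. We study the version of \spry analyzed in~\cite[Appendix~I]{spry}, with one local step per round and a \textsc{FedAdam} server without momentum. The starting point $w_0$ is fixed, and every round uses fresh randomness.

\subsection{Estimating Gradients on the Client-side}

The coordinates are partitioned into blocks $I$ of size at most $b\le d$. In each round, block $I$ goes to a uniformly random set $S_I$ of $\subM$ clients. The sets of different blocks may be dependent. For example, the server may sample clients at rate $s$, in random order, and deal them to the blocks cyclically.

Each client $m\in S_I$ independently draws a batch whose average gradient is unbiased for $\nabla F_m(w)$. Write $x_m\in\bR^I$ for block $I$ of this batch gradient. With $K$ independent standard Gaussian perturbations $v_{m,k}\in\bR^I$ per client, block $I$ of the global estimate $\hg$ is
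\[
\hg_I=\frac1{\subM K}\sum_{m\in S_I}\sum_{k=1}^K\langle x_m,v_{m,k}\rangle\,v_{m,k}.
\]

\subsection{Updating Weights at the Server-side}

Let $\hg_r$ be the estimate at $w_r$. For local and global learning rates $\eta_\ell,\eta>0$, adaptability constant $\tau>0$ and $\beta_2\in(0,1)$, the server computes, coordinate by coordinate,
\begin{equation}\label{eq:server}
\Delta_r=-\eta_\ell\hg_r,\qquad
\Lambda_r=\beta_2\Lambda_{r-1}+(1-\beta_2)\Delta_r^2,\qquad
w_{r+1}=w_r+\eta\frac{\Delta_r}{\sqrt{\Lambda_r}+\tau},
\end{equation}
starting from $\Lambda_{-1}=0$. Appendix~\ref{adx:variants} covers a nonzero start, fixed client groups, and a \textsc{FedYogi} server.

\subsection{Assumptions and the Published Bound}

The assumptions are those of~\cite{spry}, with the second one summed over coordinates.

\begin{assumption}[Smoothness]\label{a:L}
Every $\nabla F_m$ is $L$-Lipschitz.
\end{assumption}
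\begin{assumption}[Bounded Global Variance]\label{a:var}
$\frac1N\sum_m\|\nabla F_m(w)-\nabla f(w)\|^2\le\sigma_g^2$ for all $w$.
\end{assumption}
\begin{assumption}[Bounded Gradients]\label{a:G}
$\|\nabla f_m(w;z)\|_\infty\le G$ for all $m,w,z$.
\end{assumption}

Let $\sigma_\ell^2$ be the total variance of the batch gradient, averaged over clients and maximized over $w$. It is at most $dG^2$ by Assumption~\ref{a:G}, and it is zero when clients use their full datasets. Put $\sigma^2=\sigma_g^2+\sigma_\ell^2$.

Heterogeneity enters~\cite{spry} through $A=\sum_{m,c}\alpha_{m,c}^2$, where $\alpha_{m,c}=n_c/|\cD|-n_{m,c}\alpha_c/|\cD_m|$. Here $n_c$ and $n_{m,c}$ count class $c$ in the pooled data $\cD$ and in $\cD_m$, and $\alpha_c$ is a Dirichlet parameter. For identical clients, $\alpha_c=1$ and $A=0$. Theorem~4.2 of~\cite{spry} takes $\eta_\ell$ to be the minimum of unspecified constant multiples of
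\begin{equation}\label{eq:printedlr}
\Big(\frac{\tau^2}{\sqrt{\beta_2}\eta GL}\Big)^{1/2},\quad
\frac1{\sqrt{\beta_2}G},\quad
\Big(\frac{\tau^3}{\sqrt{\beta_2(1-\beta_2)}G^2}\Big)^{1/2},\quad
\frac{\subM K}{\beta_2G(3d+K-1)A},
\end{equation}
and claims that
\begin{multline}\label{eq:printed}
\min_{0\le r\le R}\bE\|\nabla f(w_r)\|^2\le\frac{f(w_0)-\bE f(w_R)}{\eta R}\\
+\Big(2+\frac{\eta\eta_\ell L}{2\tau^2}+\frac{\sqrt{1-\beta_2}G\eta_\ell}{\tau^3}\Big)\frac{\sigma_g^2(1-s)(3d+K-1)}{\subM K}\,A .
\end{multline}

\section{Theoretical Analysis}

We first bound the moments of the global estimate and then state the convergence theorem. Proofs are in Appendix~\ref{adx:proofs}. Throughout,
\[
\rho=1+\frac{b+1}{\subM K},\qquad V=\frac{\sigma^2(b+K+1)}{\subM K}.
\]

\begin{theorem}[Moments of the Global Forward Gradient]\label{thm:moments}
Under Assumptions~\ref{a:var} and~\ref{a:G}, the estimate at any point $w$ satisfies
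\[
\bE\hg=\nabla f(w),\qquad \bE\|\hg\|^2\le\rho\|\nabla f(w)\|^2+V .
\]
\end{theorem}

\noindent\textbf{Discussion.}
Once the expectation includes the choice of clients, heterogeneity contributes only variance, and no decomposition into classes is needed. That decomposition, Theorem~4.1 of~\cite{spry}, is itself an instance of linearity. If $\mu_{m,c}$ is client $m$'s mean forward gradient on class $c$, then the model of~\cite{spry} takes the client's mean to be $\sum_c(n_{m,c}\alpha_c/|\cD_m|)\mu_{m,c}$ and the pooled mean to be $\sum_c(n_c/|\cD|)\mu_{m,c}$. These differ by $\sum_c\alpha_{m,c}\mu_{m,c}$, and averaging over the clients of each block gives the formula there.

\begin{theorem}[Convergence Analysis, Corrected]\label{thm:conv}
Under Assumptions~\ref{a:L}--\ref{a:G} and the condition
\begin{equation}\label{eq:lr}
\eta_\ell\le\frac{\tau}{\rho\,(2G+\eta L)},
\end{equation}
the iterates of \spry satisfy, for every $R\ge1$,
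\begin{equation}\label{eq:main}
\frac1R\sum_{r<R}\bE\|\nabla f(w_r)\|^2\le
\frac{2\tau}{\eta_\ell}\cdot\frac{f(w_0)-\bE f(w_R)}{\eta R}
+\frac{\eta_\ell(2G+\eta L)}{\tau}\cdot\frac{\sigma^2(b+K+1)}{\subM K}.
\end{equation}
In particular, the right side bounds $\min_{0\le r\le R}\bE\|\nabla f(w_r)\|^2$.
\end{theorem}

\begin{corollary}[The Published Form]\label{cor:printed}
In Theorem~\ref{thm:conv}, suppose that clients use full batches, and that either $\sigma_g=0$ or $\eta_\ell(2G+\eta L)/\tau\le2(1-s)A$. Then \eqref{eq:printed} holds with its first term multiplied by $2\tau/\eta_\ell$. The second alternative follows from \eqref{eq:lr} whenever $(1-s)A\ge1/(2\rho)$.
\end{corollary}

\noindent\textbf{Discussion.}
We read off the role of each parameter, assuming that $f$ is bounded below.
\textbf{(a)}~\emph{Rounds.} For fixed learning rates, the bound is $O(1/R)$ plus a constant. The constant is zero for homogeneous full-batch clients.
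\textbf{(b)}~\emph{Dimension.} The factors $\rho$ and $b+K+1$ involve the block size and not $d$. This quantifies the benefit of splitting the weights.
\textbf{(c)}~\emph{Perturbations and clients.} The admissible $\eta_\ell$ grows in proportion to $\subM K$, up to a constant factor, until $\subM K$ reaches the order of $b$. Increasing $K$ alone cannot bring $V$ below $\sigma^2/\subM$.
\textbf{(d)}~\emph{Heterogeneity.} It does not limit the attainable accuracy. Taking $\eta_\ell$ to be the threshold in \eqref{eq:lr} divided by $\sqrt R$ bounds the right side of \eqref{eq:main} by
\[
\frac1{\sqrt R}\Big(\frac{2\rho(2G+\eta L)(f(w_0)-\inf f)}{\eta}+\frac V\rho\Big).
\]

\section{Counterexamples to the Published Bound}\label{sec:examples}

Theorem~\ref{thm:conv} differs from \eqref{eq:printedlr}--\eqref{eq:printed} in three places, which we examine one at a time. All examples satisfy Assumptions~\ref{a:L}--\ref{a:G}. They are verified in Appendix~\ref{adx:examples}.

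\begin{proposition}[The First Term]\label{p:first}
Let $d=1$ and let every loss equal $\nu w$, with $\nu>0$. The left side of \eqref{eq:printed} is $\nu^2$, and its right side is at most
\[
\min\{\nu/\sqrt{1-\beta_2},\ \nu^2\eta_\ell/\tau\}.
\]
\end{proposition}

For $\nu>1/\sqrt{1-\beta_2}$, therefore, \eqref{eq:printed} fails for all $R,\eta,\eta_\ell,\tau$, regardless of the constants in \eqref{eq:printedlr}. Any factor that repairs the first term must be at least $\tau/\eta_\ell$, so ours is optimal within a factor of two.

\begin{proposition}[The Second Term]\label{p:second}
There are two instances with $f\ge0$, one with identical clients and batches of size one, the other with full batches and $s=1$, such that $\inf_{r\ge0}\bE\|\nabla f(w_r)\|^2>0$ for all $\eta,\eta_\ell,\tau,\beta_2$.
\end{proposition}

The second term of \eqref{eq:printed} is zero in both instances. The bound thus fails for large $R$ even if its first term is multiplied by any positive factor independent of $R$. Batch noise has to appear, and the factor $1-s$ cannot be kept in general.

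\begin{proposition}[The Learning Rate]\label{p:lr}
Fix $G,L>0$ and suppose that some block has size $b$. If $\eta_\ell>2\tau/(\rho\eta L)$, there is an instance with identical full-batch clients in which $\bE f(w_1)>f(w_0)$.
\end{proposition}

In this instance the right sides of \eqref{eq:printed} and \eqref{eq:main} are negative at $R=1$. So $\eta_\ell$ must decrease with the block size even when $A=0$, which \eqref{eq:printedlr} does not require. When $G\le\eta L$, condition \eqref{eq:lr} is optimal within a factor of six.

\medskip
\noindent\textbf{Where the published argument fails.}
Three steps of~\cite[Appendix~I]{spry} are relevant. Its second-moment lemma gives $\bE\|\hg\|^2=\|\nabla f\|^2$ for identical full-batch clients, whereas the value is $\rho\|\nabla f\|^2$ when all blocks have size $b$. It borrows the bound $\sqrt{\Lambda_r}\le\eta_\ell KG$ from~\cite{afo}, which does not hold for Gaussian perturbations. Its final rearrangements also drop the factors $2/\eta_\ell$ and $\sqrt{\beta_2}\eta_\ell KG+\tau$ from the first term. Their product exceeds our factor $2\tau/\eta_\ell$.

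\section{Conclusion}

Summed over rounds, the adaptive server of \spry obeys the descent inequality of SGD with a larger constant. Together with one second-moment computation, this proves a corrected convergence theorem under the original assumptions on the losses. The correction concerns only the analysis in~\cite{spry} and has no bearing on its experiments.

\appendix

\section{Related Work}\label{adx:related}

We know of no other proof or correction of the convergence theorem of~\cite{spry}. We therefore compare with the analyses of adaptive methods from which one might derive it.

\paragraph{Adaptive Methods with Bounded Estimates.}
The closest result is Theorem~2 of Reddi et al.~\cite{afo}, which builds on~\cite{yogi} and is the template for~\cite{spry}. The threshold $\tau/(2G+\eta L)$ and the general shape of \eqref{eq:main} already appear there. That theorem allows several local steps but needs bounded stochastic gradients. The simplest general analysis we know is that of D\'efossez et al.~\cite{defossez}, following~\cite{ward}. It uses a surrogate denominator, a descent lemma with two weighted Young inequalities, a logarithmic summation lemma, and an almost sure bound on the estimates. Without that bound, they report control of the $4/3$ moment of the gradient norm in place of the second moment. Our proof needs none of these four ingredients.

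\paragraph{Adaptive Methods with Unbounded Estimates.}
RMSProp and Adam have been analyzed under affine variance conditions like that of Theorem~\ref{thm:moments}~\cite{zhang,hong}. These works address the harder problem in which the true gradient is also unbounded. Assumption~\ref{a:G} is what permits our shortcut. It is well known that Adam resembles SGD when its stabilizing constant is large~\cite{choi}. Summing a moving average by exchanging sums is routine, and the passage from \eqref{eq:key} to a rate is the standard SGD argument~\cite{gl}. Our contribution to the proof is to combine these observations into the pathwise inequality \eqref{eq:key}.

\paragraph{Forward and Zero-order Gradients.}
The moments \eqref{eq:gauss} are standard~\cite{baydin,ren}. Qin and Huang~\cite{qin} prove a $1/R$ rate for preconditioned forward gradients, with the single-client form of $\rho$. They assume that the preconditioner is fixed before the perturbations are drawn and is bounded away from zero. Dbouk et al.~\cite{dbouk} analyze a zero-order method normalized by a bounded scalar moving average. The denominator in \eqref{eq:server} meets neither set of conditions.

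\section{Limitations and Future Work}

Like the analysis in~\cite{spry}, ours treats one local step and no momentum. Condition \eqref{eq:lr} makes $\eta_\ell$ proportional to $\tau$, as in~\cite{afo}, so the theorem describes mild adaptivity. It does not replace bounds such as those of~\cite{defossez}, which depend only logarithmically on the stabilizing constant. We do not claim that the term $2G\rho$ in \eqref{eq:lr} is optimal.

\section{Proofs}\label{adx:proofs}

\subsection{First and Second Moments}\label{adx:moments}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Fix a block $I$ and write $g_I=\nabla_If(w)$. Given the clients and their batches, \eqref{eq:gauss} and independence show that $\hg_I$ has mean $\bar x=\frac1{\subM}\sum_{m\in S_I}x_m$ and
\begin{equation}\label{eq:cond}
\bE_v\|\hg_I\|^2=\|\bar x\|^2+\frac{|I|+1}{\subM K}\cdot\frac1{\subM}\sum_{m\in S_I}\|x_m\|^2 .
\end{equation}
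List $S_I$ in random order. The $\subM$ errors $x_m-g_I$ then have mean zero, so $\bE\hg_I=g_I$. They have a common second moment $t_I$, and $\sum_It_I\le\sigma_g^2+\sigma_\ell^2=\sigma^2$. The vectors $y_m=\nabla_IF_m(w)-g_I$ sum to zero over all $N$ clients, so two distinct errors have expected inner product
\[
\frac{\sum_{m\ne m'}\langle y_m,y_{m'}\rangle}{N(N-1)}=-\frac{\sum_m\|y_m\|^2}{N(N-1)}\le0 .
\]
Taking expectations in \eqref{eq:cond} therefore gives
\[
\bE\|\hg_I\|^2\le\|g_I\|^2+\frac{t_I}{\subM}+\frac{b+1}{\subM K}\big(\|g_I\|^2+t_I\big).
\]
Summing over blocks completes the proof.
\end{proof}

\subsection{Convergence Rate}\label{adx:rate}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Put
\[
\kappa=\eta_\ell/\tau,\qquad\gamma=\eta\kappa,\qquad\theta=\kappa(G+\eta L/2),\qquad g_r=\nabla f(w_r),\qquad a_r=\sqrt{\Lambda_r}/\tau .
\]
The update \eqref{eq:server} reads $w_{r+1}-w_r=-\gamma\hg_r/(1+a_r)$, coordinate by coordinate. We have $\|g_r\|_\infty\le G$, and $0\le1-\frac1{1+a}\le a$ for $a\ge0$. Smoothness therefore gives
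\begin{equation}\label{eq:step}
f(w_{r+1})-f(w_r)\le-\gamma\langle g_r,\hg_r\rangle+\gamma G\|\hg_r\|\,\|a_r\|+\frac{L\gamma^2}2\|\hg_r\|^2 .
\end{equation}
Unrolling the moving average gives $\|a_r\|^2=\kappa^2(1-\beta_2)\sum_{k\le r}\beta_2^{r-k}\|\hg_k\|^2$. Hence $\sum_{r<R}\|a_r\|^2\le\kappa^2\sum_{r<R}\|\hg_r\|^2$, and by Cauchy--Schwarz,
\[
\sum_{r<R}\|\hg_r\|\,\|a_r\|\le\kappa\sum_{r<R}\|\hg_r\|^2 .
\]
Summing \eqref{eq:step} over $r<R$ and dividing by $\gamma$ now proves \eqref{eq:key}.

Let $X=\sum_{r<R}\bE\|g_r\|^2$ and $D=f(w_0)-\bE f(w_R)$. Both are finite, since $f$ is Lipschitz and the steps are integrable. Take expectations in \eqref{eq:key}, and apply Theorem~\ref{thm:moments} in each round conditionally on the past:
\[
X\le D/\gamma+\theta(\rho X+RV).
\]
Condition \eqref{eq:lr} says that $\theta\rho\le\frac12$. Thus $X/R\le2D/(\gamma R)+2\theta V$, which is \eqref{eq:main}.
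\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Here $\sigma=\sigma_g$, and $b+K+1\le3d+K-1$. Under either alternative, the second term of \eqref{eq:main} is therefore at most that of \eqref{eq:printed}. The last claim holds because $2\theta\le1/\rho$.
\end{proof}

\subsection{Counterexamples}\label{adx:examples}

Let $h(u)=\sqrt{1+u^2}$. Then $|h'|<1$ and $0<h''\le h''(0)=1$.

\begin{proof}[Proof of Proposition~\ref{p:first}]
The gradient is always $\nu$, and $\sigma_g=0$. The estimate $\hg_r$ is nonnegative with mean $\nu$. Since $\Lambda_r\ge(1-\beta_2)\Delta_r^2$,
\[
0\le w_r-w_{r+1}\le\min\{\eta/\sqrt{1-\beta_2},\ \gamma\hg_r\}.
\]
Multiply by $\nu/(\eta R)$, sum over $r<R$, and take expectations.
\end{proof}

The first $R$ steps stay in a bounded interval. Flattening the loss to the left of that interval gives the same example with $f$ bounded below.

\begin{proof}[Proof of Proposition~\ref{p:second}]
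There are two samples $z=\pm1$, with losses $\sum_j(h(w_j)+2zw_j)$. Take $\subM=K=1$ and $w_0=(1,\dots,1)$. In the first instance, $d=1$, and every client holds both samples and draws one uniformly. In the second, $d=2$ with two blocks of size one, and two clients hold one sample each and both participate in every round. In both, $f(w)=\sum_jh(w_j)$, $L=1$ and $G=3$.

Consider only the first coordinate, and call its value $u_r$. Its estimate is $\hg_r=(h'(u_r)+2z)v^2$, with a fresh uniform sign $z$ and an independent standard Gaussian $v$. Thus $\bE\hg_r^2\le15$ and $\bE\Lambda_{r-1}\le15\eta_\ell^2$. By Markov's inequality, $\sqrt{\Lambda_{r-1}}\le6\eta_\ell$ with probability at least $\frac12$. Given the past, the event that $zu_r\le0$ and $v^2\ge1$ has probability at least $\frac18$.

When both events occur, $\hg_r$ has sign $z$ and $|\Delta_r|\ge\eta_\ell$. The step then points away from zero and has length at least
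\[
\frac{\eta|\Delta_r|}{\tau+6\eta_\ell+|\Delta_r|}\ge\frac{\eta\eta_\ell}{\tau+7\eta_\ell}=:\delta .
\]
Hence $\bE h'(u_{r+1})^2\ge\delta^2/(16(1+\delta^2))$ for all $r\ge0$, while $h'(u_0)^2=\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lr}]
Let every loss equal $f(w)=\frac{G^2}L\sum_jh(Lw_j/G)$. Then $f(w)-f(0)$ is nonnegative and equals $(L/2+o(1))\|w\|^2$ as $w\to0$. Start at $w_0=te$, where $e$ is a coordinate vector in a block of size $b$. The first estimate is $Gh'(Lt/G)Z$, where $Z$ does not depend on $t$, $\bE Z=e$, and $\bE\|Z\|^2=\rho$ by \eqref{eq:cond}. As $t\to0$, we have $\Lambda_0\to0$ and $w_1/t\to e-\gamma LZ$ pointwise. Fatou's lemma, applied to $(f(w_1)-f(0))/t^2$, gives
\[
\liminf_{t\to0}\frac{\bE f(w_1)-f(w_0)}{t^2}\ge\frac L2\big(\bE\|e-\gamma LZ\|^2-1\big)=\frac{\gamma L^2}2(\gamma L\rho-2)>0 .\qedhere
\]
\end{proof}

\subsection{Variants of the Algorithm}\label{adx:variants}

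Nothing above depends on this subsection. We keep the notation of Appendix~\ref{adx:rate}.

\paragraph{Arbitrary Learning Rates.}
Inequality \eqref{eq:key} does not use \eqref{eq:lr}, and \eqref{eq:cond} gives $\bE\|\hg_r\|^2\le\rho dG^2$. So $X/R\le D/(\gamma R)+\theta\rho dG^2$ for every $\eta_\ell$, including those of \eqref{eq:printedlr}.

\paragraph{Fixed Client Groups.}
In~\cite[Appendix~I]{spry}, $\nabla_If$ is also written as the average of $\nabla_IF_m$ over the group $S_I$. Suppose the groups are fixed and this identity holds for an $L$-smooth $f$. The proofs of Theorems~\ref{thm:moments} and~\ref{thm:conv} then apply with $S_I$ as the client population for block $I$ and with $\sigma^2=\sup_w\sum_It_I$.

\paragraph{Nonzero Initialization.}
Let $\Lambda_{-1}=\lambda^2$ in each coordinate, with $\lambda\ge0$. Put $\tau_r=\tau+\lambda\beta_2^{(r+1)/2}$ and $\bar\Lambda_r=\Lambda_r-\beta_2^{r+1}\lambda^2$. Then
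\[
0\le\frac\tau{\tau_r}-\frac\tau{\tau+\sqrt{\Lambda_r}}\le\frac{\sqrt{\bar\Lambda_r}}\tau ,
\]
and $\bar\Lambda_r$ is the moving average started from zero. The same proof gives \eqref{eq:key} with deterministic weights $\tau/\tau_r\ge1/q$ on the left, where $q=1+\lambda/\tau$. Hence $X/q\le D/\gamma+\theta(\rho X+RV)$. Theorem~\ref{thm:conv} follows with the threshold in \eqref{eq:lr} divided by $q$ and the right side of \eqref{eq:main} multiplied by $q$.

\paragraph{\textsc{FedYogi}.}
The experiments of~\cite{spry} use the accumulator
\[
\Lambda_r=\Lambda_{r-1}-\varepsilon\zeta_r\Delta_r^2,\qquad\varepsilon=1-\beta_2,\qquad\zeta_r=\operatorname{sign}(\Lambda_{r-1}-\Delta_r^2),
\]
although the proof there treats only \eqref{eq:server}. This accumulator is not a moving average, so it needs a separate argument. We use Gaussian hypercontractivity~\cite[Chapter~5]{janson}: a polynomial $P$ of degree at most two in independent Gaussians satisfies $\bE P^4\le81(\bE P^2)^2$.

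\begin{proposition}
With this accumulator and $\Lambda_{-1}=0$, Theorem~\ref{thm:conv} holds with the threshold in \eqref{eq:lr} divided by $16$ and the second term of \eqref{eq:main} multiplied by $8$.
\end{proposition}

\begin{proof}
Now $\theta\rho\le\frac1{32}$. Put $Y=\sum_{r<R}\bE\|\hg_r\|^2\le\rho X+RV$. In each coordinate, $\Lambda_r\ge0$ and $|\Lambda_r-\Lambda_{r-1}|\le\Delta_r^2$, so $|a_r-a_{r-1}|\le\kappa|\hg_r|$. Smoothness gives
\[
f(w_{r+1})-f(w_r)\le-\gamma\Big\langle g_r,\frac{\hg_r}{1+a_{r-1}}\Big\rangle+\gamma\theta\|\hg_r\|^2 .
\]
Condition on the past, which determines $a_{r-1}$. Using $\frac1{1+a}\ge1-a\ge\frac34-a^2$ and $g_{r,j}^2\le\bE[\hg_{r,j}^2\mid\text{past}]$, and then summing, we obtain
\[
\tfrac34X\le D/\gamma+\theta Y+W,\qquad W=\sum_{r<R}\sum_j\bE[\hg_{r,j}^2a_{r-1,j}^2].
\]
In each coordinate, $\zeta_r\Lambda_{r-1}\ge\Lambda_{r-1}-2\Delta_r^2$. Squaring the recursion therefore gives
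\[
\Lambda_r^2-\Lambda_{r-1}^2\le-2\varepsilon\Delta_r^2\Lambda_{r-1}+5\varepsilon\Delta_r^4 ,
\]
and telescoping yields $W\le\frac52\kappa^2\sum_{r,j}\bE\hg_{r,j}^4$.

Given the past, the clients and the batches, $\hg_{r,j}$ is a quadratic polynomial in Gaussians. For $j\in I$, its second moment is
\[
\bar x_j^2+\frac1{\subM^2K}\sum_{m\in S_I}(\|x_m\|^2+x_{m,j}^2)\le\rho G^2 .
\]
Hypercontractivity gives $\bE\hg_{r,j}^4\le81\rho G^2\,\bE\hg_{r,j}^2$. Since $\kappa G\le\theta$, it follows that $W\le203\rho\theta^2Y\le7\theta Y$. Thus $\frac34X\le D/\gamma+\frac14X+8\theta RV$, that is, $X/R\le2D/(\gamma R)+16\theta V$.
\end{proof}

\end{document}
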